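# Finite-dimensional tests for a local minimum of arbitrary order with a degenerate second variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A weak local minimum, in the sense of Sadygov, is a local minimum on every finite-dimensional subspace. We study problems with finitely many constraints in a space of smooth functions, for smooth data whose derivatives have smooth densities. We assume that the point has corank one and that the second variation has finite-dimensional kernel and closed range in $C^\infty$; no coercivity is required. Three properties are then equivalent: no nonzero feasible formal curve has nonpositive cost; the point is a weak local minimum of finite order; it is a local minimum of finite order in some norm $C^k$. The two orders differ by an arbitrarily small amount. This yields a necessary and sufficient condition for all nondifferentiable problems with a given smooth model and a given order of remainder to have a minimum. For analytic optimal control problems along an analytic control, closedness of the range follows from finiteness of the kernel. Examples show that corank one, finite kernel, closed range and finite order are all needed, and that $k$ cannot be fixed.*

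**Keywords.** weak local minimum, higher-order conditions, formal curve, singular extremal, Łojasiewicz inequality.

**Mathematics Subject Classification (2010):** 49K27 · 49K15 · 14P15

## 1 Introduction

The method of variations tests a point by moving along a curve and inspecting the first nonvanishing variation of the cost. In finite dimensions this test is complete for minima of finite order; see [10] for recent work on such minima. In function spaces it is not: in Scheeffer's example [13] the second variation is positive and there is no minimum.

Sadygov [12] obtained second-order conditions for nondifferentiable problems whose data admit a model with remainder $O(\|x\|^\beta)$, $\beta>2$. His sufficient condition requires no coercivity. It yields a *weak local minimum*, meaning a local minimum on each finite-dimensional subspace. We use the term only in this sense. Related minima occur in the theory of abnormal problems [3]. The question is when such a point is a local minimum with respect to a norm.

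If the second variation is Fredholm in a Hilbert space, the Lyapunov–Schmidt reduction answers this in every order [7], [14]. For singular extremals, sufficient conditions of second order are known under coercivity after Goh's transformation; see [2] and its references. As far as we know, no test of arbitrary order is available when the Legendre coefficient, or its substitute on a singular arc, vanishes at some points. In that case the reduction fails. Minimizing over the directions transverse to the kernel can even produce negative values at a true $C^k$ minimum (Example 6.1).

In this work we give such a test. The problem has finitely many constraints and corank one, and its second variation has finite-dimensional kernel and closed range in $C^\infty$. Theorem 4.1 shows that formal curves and finite-dimensional subspaces detect exactly the local minima of finite order in the norms $C^k$, and determine their order up to an arbitrarily small loss. Theorem 4.2 turns this into a necessary and sufficient condition in Sadygov's classes. Theorem 5.1 verifies the hypothesis on the second variation for analytic control problems along an analytic control. For instance, it suffices that the Legendre matrix be nonsingular at one instant. The number $k$ depends on the problem, and a minimum in the uniform norm of the control does not follow.

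Compensating a loss of derivatives by interpolation is a known device [4], [15]. The closed range property comes from a theorem of Malgrange [9]. The new step concerns the obstruction to the Lyapunov–Schmidt reduction. After normalization it approaches its limit set at a polynomial rate, and this rate outweighs the interpolation loss.

## 2 Classes of functions and types of local minimum

Let $\Omega$ be a compact smooth manifold of positive dimension, possibly with boundary, with a smooth positive measure. Put $X=R^n\times C^\infty(\Omega;R^r)$, $r\ge1$. Denote by $\|\cdot\|_k$ the norm of $X_k=R^n\times C^k$, and by $\langle\cdot,\cdot\rangle$ and $|\cdot|$ the inner product and norm of $R^n\times L_2$. We identify $g\in X$ with the functional $\langle g,\cdot\rangle$. Fix $l\ge0$ and write $\|x\|=\|x\|_l$. The letters $c,C$ denote positive constants.

By the Gagliardo–Nirenberg inequality, for every $p$ and every $\theta\in(0,1)$ there is $p'$ such that
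$$\|x\|_p\le C|x|^\theta\|x\|_{p'}^{1-\theta},\qquad x\in X. \tag{2.1}$$

A function $f$ belongs to the class $\mathcal E$ if it is $C^\infty$ near $0$ in $X_l$, $f(0)=0$, and
$$f^{(p+1)}(0)(h_1,\dots,h_p,\cdot)\in X\qquad\text{for all }p\ge0,\ h_1,\dots,h_p\in X.$$
The last condition says that the Taylor coefficients of $f'$, restricted to any finite-dimensional subspace of $X$, lie in $X$.

Let $I=\{0,\dots,m\}$, let $J$ be a finite index set disjoint from $I$, and let $f_i\in\mathcal E$. We study the point $0$ in the problem
$$f_0(x)\to\min,\qquad f_i(x)\le0\ \ (1\le i\le m),\qquad f_i(x)=0\ \ (i\in J). \tag{2.2}$$
Inactive inequalities have been omitted. Following [8], we use the violation function
$$\sigma(x)=\max\{0;\ f_i(x),\ i\in I;\ |f_i(x)|,\ i\in J\}.$$

The point $0$ is a *weak local minimum of order $N$* if for every finite-dimensional subspace $E\subset X$ there is $c_E>0$ such that $\sigma(x)\ge c_E\|x\|^N$ for all small $x\in E$.

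It is a *smooth local minimum of order $N$* if there are $k\ge l$ and $c,\delta>0$ such that $\sigma(x)\ge c\|x\|^N$ whenever $\|x\|_k\le\delta$. In particular, it is then a strict local minimum of (2.2) in the norm $\|\cdot\|_k$.

A *formal curve* is a series $x(s)=\sum_{p\ge1}s^ph_p$ with $h_p\in X$. Substitution into the Taylor series defines $f(x(s))\in R[[s]]$. A nonzero element of $R[[s]]$ is positive if its first nonzero coefficient is positive. This gives a meaning to equations and inequalities along a formal curve.

The *corank* of (2.2) is the dimension of the space of vectors $\lambda$ with $\sum\lambda_if_i'(0)=0$. It equals one at every stationary point where the constraint gradients are independent. Corank one also allows abnormal points, with $\lambda_0=0$. Given such a $\lambda\ne0$, put $\mathcal L=\sum\lambda_if_i$ and define the *second variation* $A:X\to X$ by
$$\langle Ah,h'\rangle=\mathcal L''(0)(h,h').$$
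The operator $A$ is symmetric, hence continuous by the closed graph theorem.

We call a continuous operator between Fréchet spaces *semi-Fredholm* if it has finite-dimensional kernel and closed range. Equivalently, it is a topological embedding on some closed subspace of finite codimension. Hence the property passes to restrictions to closed subspaces, and $A$ has it whenever $TA$ has it for some continuous $T$. In $X$ this property permits any finite loss of derivatives. For example, multiplication by $t^2$ is semi-Fredholm in $C^\infty[0,1]$, although its range is not closed in $L_2$.

## 3 On the solvability of auxiliary problems

An *analytic operator* is a linear differential operator whose coefficients are real analytic on the closed interval $[0,1]$. We use the following result of Malgrange [9, Theorem 7.1]. If the matrix $M$ and the vector $g$ are $C^\infty$ near $t=0$ and $\nu\ge1$ is an integer, then every formal power series solution of $t^\nu\dot x=M(t)x+g(t)$ is the Taylor series of a local $C^\infty$ solution. Lemmas 3.1 and 3.2 are consequences of it, proved here for completeness.

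**Lemma 3.1** *A nonzero scalar analytic operator $L$ is semi-Fredholm in $Y=C^\infty[0,1]$.*

**Proof.** Let $d$ be the order of $L$. Let $S$ be the finite set consisting of $0$, $1$ and the zeros of the leading coefficient. On each component of $[0,1]\setminus S$ the equation $Lx=0$ has a $d$-dimensional space of solutions. Thus the kernel is finite-dimensional.

For $t_0\in S$ there are an integer $\nu$ and a nonzero polynomial $\chi$ such that
$$L(t-t_0)^j=\chi(j)(t-t_0)^{j+\nu}+\text{terms of higher order}.$$
So $Lx=g$ is formally solvable at $t_0$ whenever $g$ vanishes there to a sufficiently high order. By Malgrange's theorem applied to the companion system, it is then solvable near $t_0$. (At an endpoint, first extend $g$ smoothly. For $d=0$, simply divide.) Hence $LY+Y_S$ has finite codimension in $Y$, where $Y_S$ consists of the functions vanishing near $S$.

For $g\in Y_S$, solve $Lx=g$ on each component of $[0,1]\setminus S$ with $x=0$ near the left end. The solution vanishes near the right end if $d$ linear conditions on $g$ hold. Therefore $LY$ has finite codimension in $Y$. By the open mapping theorem it is closed. ∎

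Analytic functions on $[0,1]$ form a principal ideal domain. Scalar analytic operators therefore form a left and right Noetherian domain. It has a skew field of fractions $\mathcal D$, in which denominators can be cleared on either side [6].

**Lemma 3.2** *For a matrix analytic operator $P$ on $C^\infty([0,1];R^d)$ the following are equivalent: $P$ has finite-dimensional kernel; $P$ has a left inverse over $\mathcal D$; $P$ is semi-Fredholm.*

**Proof.** If $P$ has no left inverse over $\mathcal D$, then $PT=0$ for a nonzero column $T$ of analytic operators. The kernel of $P$ contains the range of $T$, which is infinite-dimensional by Lemma 3.1.

If $P$ has a left inverse, clearing denominators gives an analytic operator $T$ with $TP=L\cdot\mathrm{Id}$, where $L\ne0$ is scalar. By Lemma 3.1, $TP$ is semi-Fredholm, and so is $P$. ∎

We need three facts from real algebraic geometry [5].

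- A point in the closure of a semialgebraic set is the endpoint of an analytic curve lying in the set.
- A semialgebraic function of $\tau>0$ either vanishes near $0$ or is asymptotic to a nonzero multiple of a rational power of $\tau$.
- The real spectrum of a ring is compact in the constructible topology.

We also use the formal curve selection lemma [11, Ch. IV], [1, Ch. VII]. If $\mathfrak p$ is a prime ideal of $R[[z]]$, $z=(z_1,\dots,z_d)$, and finitely many elements are positive in some ordering of $R[[z]]/\mathfrak p$, then some local $R$-algebra homomorphism $R[[z]]/\mathfrak p\to R[[s]]$ takes them to positive series.

**Lemma 3.3** *Let $\Gamma\ne\{0\}$ be a closed polyhedral cone in $R^d$. Let $\hat\phi\in R[[z]]$ have zero constant term and be positive along every nonzero formal curve in $\Gamma$. Then there are $c>0$ and a rational $\rho>0$ such that, for every integer $M>\rho$, the sum $\phi$ of the terms of $\hat\phi$ of degree less than $M$ satisfies*
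$$\min\{\phi(z):z\in\Gamma,\ |z|=\tau\}=(c+o(1))\tau^\rho,\qquad\tau\downarrow0.$$

**Proof.** We first show that, for some integer $N$, we have $\hat\phi>|z|^{2N}$ along all nonzero formal curves in $\Gamma$. Suppose not. Then for every $N$ the conditions
$$z\in\Gamma,\qquad |z|^2>0,\qquad 0\le\hat\phi\le|z|^{2N}$$
define a nonempty constructible subset of the real spectrum of $R[[z]]$.

A series with positive constant term is a square. So at each point of the real spectrum every series is bounded by a real number, and $|z|^2$ is smaller than every positive real number. The above sets therefore decrease with $N$, and they have a common point.

Let $\mathfrak p$ consist of the series whose absolute value at this point is at most $|z|^{2N}$ for all $N$. This is a convex prime ideal which contains $\hat\phi$ and does not contain $|z|^2$. In the ordered quotient we have $z\in\Gamma$, $|z|^2>0$ and $\hat\phi=0$. The formal curve selection lemma gives a nonzero formal curve in $\Gamma$ along which $\hat\phi=0$, a contradiction.

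Take $M>2N$. Then $\phi>\frac12|z|^{2N}$ along all nonzero formal curves in $\Gamma$. By semialgebraic curve selection the same inequality holds at all small nonzero points of $\Gamma$. The minimum in question is semialgebraic in $\tau$, so it has the stated form with $\rho\le2N$. Terms of degree greater than $\rho$ do not affect this form. ∎

**Lemma 3.4** *Let $W\subset X$ be a closed subspace. Let $B:W\to W$ be continuous, symmetric and injective, with closed range and with $|\langle By,y\rangle|\le C\|y\|^2$. Let $V_0\subset W$ be a finite-dimensional subspace with $V_0\cap BW=\{0\}$. Let $\Xi\subset V_0$ be a bounded set such that $\langle\xi,y\rangle^2\le\langle By,y\rangle$ for all $\xi\in\Xi$, $y\in W$. Then for every $\varepsilon>0$ there are $k\ge l$ and $c>0$ such that*
$$G:=a^2+2a\langle\xi,y\rangle+\langle By,y\rangle\ge c\,(a+\|y\|)^{2+\varepsilon}$$
*for all $\xi\in\Xi$, $0\le a\le1$ and $y\in W$ with $\|y\|_k\le1$.*

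**Proof.** The map $(y,v)\mapsto By+v$ on $W\times V_0$ is injective and has closed range. By the open mapping theorem there is $p\ge l$ such that, with $g=By+a\xi$,
$$\|y\|\le C\|g\|_p. \tag{3.1}$$

For fixed $\xi$, $G$ is a nonnegative quadratic form in $(a,y)\in R\times W$. Apply the Cauchy–Schwarz inequality for this form, pairing $(a,y)$ first with $(1,0)$ and then with $(0,g)$:
$$|a+\langle\xi,y\rangle|\le G^{1/2},\qquad |g|^2\le G^{1/2}\langle Bg,g\rangle^{1/2}\le CG^{1/2}\|g\|_p. \tag{3.2}$$

Choose $\theta$ with $4/\theta-2=2+\varepsilon$, and take $p'$ from (2.1). Since $B$ is continuous, there is $k\ge l$ such that $\|g\|_{p'}\le C$ whenever $\|y\|_k\le1$ and $0\le a\le1$. Then
$$\|g\|_p^{2/\theta}\le C|g|^2\le CG^{1/2}\|g\|_p,$$
so $\|g\|_p^{2+\varepsilon}\le CG$. By (3.1), $\|y\|^{2+\varepsilon}\le CG$. Finally, (3.2) gives $a\le G^{1/2}+C\|y\|$. As $G$ is bounded, $a^{2+\varepsilon}\le CG$. ∎

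## 4 Necessary and sufficient conditions of arbitrary order

**Theorem 4.1** *Let $f_i\in\mathcal E$, let problem (2.2) have corank one, and let $A$ be semi-Fredholm in $X$. The following are equivalent:*

(a) *no nonzero formal curve satisfies $f_i(x(s))\le0$ for all $i\in I$ and $f_i(x(s))=0$ for all $i\in J$;*

(b) *$0$ is a weak local minimum of some finite order;*

(c) *$0$ is a smooth local minimum of some finite order.*

*If they hold, there is a rational $\rho\ge2$ such that $0$ is a weak local minimum of order $\rho$ and a smooth local minimum of every order $N>\rho$. Moreover, some finite-dimensional subspace contains nonzero points $x_\nu\to0$ with $\sigma(x_\nu)\le C\|x_\nu\|^\rho$.*

**Proof.** Clearly (c) implies (b). Suppose (a) fails for a curve whose first nonzero term has degree $p$. For $M>p$, its truncation below degree $M$ lies in a finite-dimensional subspace, has norm of exact order $s^p$, and satisfies $\sigma=O(s^M)$ as $s\downarrow0$. Since $M$ is arbitrary, (b) fails.

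From now on assume (a). We prove the assertions about $\rho$, which include (c).

*Step 1. Straightening the constraints.* Choose $j$ with $\lambda_j\ne0$ and normalize $\lambda_j=1$. The functionals $\ell_i=f_i'(0)$, $i\ne j$, are independent. Choose $e_i\in X$ with $\ell_i(e_{i'})=\delta_{ii'}$, and put
$$\Psi(h)=h+\sum_{i\ne j}\big(f_i(h)-\ell_i(h)\big)e_i.$$
Then $\Psi'(0)=\mathrm{Id}$ and $\ell_i(\Psi(h))=f_i(h)$ for $i\ne j$.

Both $\Psi$ and its local inverse differ from the identity by a term $O(\|h\|^2)$ with values in $E_0=\operatorname{span}\{e_i\}$. So near $0$ they change each norm $\|\cdot\|_k$, $k\ge l$, by a bounded factor. They preserve every subspace containing $E_0$ and act bijectively on formal curves. We may therefore use $x=\Psi(h)$ as the variable. The functions $f_i$, $i\ne j$, become the linear functionals $\ell_i$, and $f_j$ becomes $f=f_j\circ\Psi^{-1}$.

Inverting the finite-rank perturbation $\Psi'(h)$ of the identity shows that $f'(x)$ is a linear combination of the $f_i'(h)$ and the $\ell_i$, with smooth scalar coefficients. Hence $f\in\mathcal E$. From $\mathcal L\circ\Psi^{-1}=f+\sum_{i\ne j}\lambda_i\ell_i$ and $\mathcal L'(0)=0$ we get
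$$f'(0)=-\sum_{i\ne j}\lambda_i\ell_i,\qquad f''(0)(x,x)=\langle Ax,x\rangle=:Q(x).$$
Put
$$K=\{x\in X:\ \ell_i(x)\le0,\ i\in I\setminus\{j\};\ \ \ell_i(x)=0,\ i\in J\setminus\{j\}\},\qquad W_0=\bigcap_{i\ne j}\ker\ell_i .$$

*Step 2. The sign of $f$.* We may assume that
$$f>0\ \text{ along every nonzero formal curve in }K. \tag{4.1}$$
For $j\in I$ this is (a).

Let $j\in J$. Then (a) says that $f\ne0$ along such curves. The form $Q$ is not zero on $W_0$, since otherwise $AW_0\subset\operatorname{span}\{\ell_i\}$ and $\ker A$ would be infinite-dimensional. Replacing $f_j$ by $-f_j$ if necessary, take $e\in W_0$ with $Q(e)>0$.

Suppose that $f(x(s))<0$ for a formal curve in $K$. The formal Weierstrass preparation theorem gives
$$f(x(s)+\tau e)=u(s,\tau)\big(\tau^2+b_1(s)\tau+b_0(s)\big),$$
where $u(0,0)>0$, $b_0(0)=b_1(0)=0$ and $b_0<0$. After the substitution $s\mapsto s^2$, the quadratic factor has two distinct roots $\tau_\pm\in sR[[s]]$. The curves $x(s^2)+\tau_\pm(s)e$ lie in $K$, the function $f$ vanishes along both, and at least one is nonzero. This contradiction proves (4.1).

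*Step 3. Formal reduction.* Applying (4.1) to straight lines gives $Q\ge0$ on $W_0$. If $h\in W_0$ and $Q(h)=0$, then $Ah$ is orthogonal to $W_0$, so $Ah\in\operatorname{span}\{\ell_i\}$. Thus the zeros of $Q$ in $W_0$ form a finite-dimensional subspace.

Let $U\subset X$ be a finite-dimensional subspace containing these zeros, all the $\ell_i$, and some nonzero vector of $W_0$. Let $W\subset W_0$ be the orthogonal complement of $U$ in $X$, and let $\Pi$ be the orthogonal projection onto $W$. Then $K=\Gamma+W$, where $\Gamma=K\cap U\ne\{0\}$ is a polyhedral cone, and $Q>0$ on $W\setminus\{0\}$. The operator $B=\Pi A|_W$ is injective, and its range $(AW+U)\cap W$ is closed.

Choose an algebraic complement $V$ of $BW$ in $W$. There is a formal series $\hat w(z)=\sum_{p\ge1}w_p(z)$, with homogeneous polynomials $w_p:U\to W$ of degree $p$, such that all coefficients of
$$\hat\kappa(z)=\Pi f'(z+\hat w(z))$$
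lie in $V$. Indeed, the constant term is zero. The term of degree $p$ is $Bw_p$ plus a polynomial determined by $w_1,\dots,w_{p-1}$. That polynomial has coefficients in $W$ because $f\in\mathcal E$. We choose $w_p$ to cancel its component in $BW$.

By (4.1), the series $\hat\phi(z)=f(z+\hat w(z))$ satisfies the hypothesis of Lemma 3.3. Let $\rho$ be the resulting exponent. Since $f'(0)$ vanishes on $W_0$ and $U\cap W_0\ne\{0\}$, we have $\rho\ge2$.

Fix an integer $M\ge\rho+1$. Let $w,\kappa,\phi$ be the truncations of $\hat w,\hat\kappa,\hat\phi$ below degree $M$, and put $\gamma(z)=z+w(z)$. Every $x\in K$ has a unique representation $x=\gamma(z)+y$ with $z\in\Gamma$, $y\in W$. For small $x$, the number $\Delta=|z|+\|y\|$ is comparable to $\|x\|$, and $\|y\|_k\le C_k\|x\|_k$ for $k\ge l$. Taylor's formula in $X_l$ gives
$$f(x)=\phi(z)+\langle\kappa(z),y\rangle+\tfrac12Q(y)+O\big(|z|^M+\Delta\|y\|^2\big).$$
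Put $a=a(z)=\sqrt{2\phi(z)}$. Then $a\ge c|z|^{\rho/2}$, so $|z|^M\le C|z|a^2$. Therefore
$$2f(x)=a^2+2\langle\kappa(z),y\rangle+Q(y)+O\big(\Delta(a^2+\|y\|^2)\big). \tag{4.2}$$

*Step 4. The normalized obstruction.* Let $V_0\subset V$ be the span of the coefficients of $\kappa$. For small $z\in\Gamma\setminus\{0\}$ put $\xi(z)=\kappa(z)/a(z)\in V_0$. We claim that
$$\limsup_{\Gamma\ni z\to0}\ \langle\xi(z),e\rangle^2\le Q(e)\qquad\text{for every }e\in W. \tag{4.3}$$

Suppose this fails for some $e$, normalized by $Q(e)=1$. Curve selection gives $\delta>0$ and an analytic curve $z(s)$ with $z(0)=0$ and $z(s)\in\Gamma\setminus\{0\}$ for small $s>0$, such that the analytic function $b(s)=\langle\kappa(z(s)),e\rangle$ satisfies $b^2\ge(1+\delta)a^2>0$ for these $s$.

The analytic curve $x(s)=\gamma(z(s))-b(s)e$ lies in $K$ and in a finite-dimensional subspace. By (4.2),
$$2f(x(s))=a^2-b^2+O(sb^2)\le-cb(s)^2$$
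for small $s>0$. So the Taylor series of $f(x(s))$ is negative, contrary to (4.1). This proves (4.3).

Taking $e$ from a basis of $V_0$, we see that $\xi(z)$ is bounded near $0$. The set $\Xi$ of its limit points as $z\to0$ is nonempty, compact and semialgebraic. By (4.3), it satisfies the hypothesis of Lemma 3.4. The function
$$\tau\mapsto\max\{\operatorname{dist}(\xi(z),\Xi):z\in\Gamma,\ |z|=\tau\}$$
is semialgebraic and tends to zero. Hence there is $\alpha\in(0,1]$ such that
$$\operatorname{dist}(\xi(z),\Xi)\le C|z|^\alpha. \tag{4.4}$$

*Step 5. Growth on $K$.* Let $\xi$ be a point of $\Xi$ nearest to $\xi(z)$, or any point of $\Xi$ if $z=0$. Put $\omega=a+\|y\|$. By (4.2) and (4.4),
$$2f(x)=a^2+2a\langle\xi,y\rangle+Q(y)+O(\Delta^\alpha\omega^2).$$
Since $\rho\ge2$, we have $\omega\ge c\Delta^{\rho/2}$, and so $\Delta^\alpha\le C\omega^{2\alpha/\rho}$.

Given $N>\rho$, choose $0<\varepsilon<2\alpha/\rho$ with $\rho(1+\varepsilon/2)\le N$, and take $k$ from Lemma 3.4. For $x\in K$ with $\|x\|_k$ small,
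$$2f(x)\ge c\,\omega^{2+\varepsilon}-C\omega^{2+2\alpha/\rho}\ge\tfrac c2\,\omega^{2+\varepsilon}.$$
Consequently,
$$f(x)\ge c\|x\|^N\qquad\text{for }x\in K\text{ with }\|x\|_k\text{ small}. \tag{4.5}$$

*Step 6. Conclusion.* For an arbitrary small $x$, put
$$x'=x-\sum_{i\in I\setminus\{j\}}\max\{\ell_i(x),0\}\,e_i-\sum_{i\in J\setminus\{j\}}\ell_i(x)e_i\in K.$$
Then $\|x-x'\|_k\le C\sigma(x)$ and $f(x')\le C\sigma(x)$. By (4.5),
$$\|x\|^N\le C\big(\|x'\|^N+\sigma(x)^N\big)\le C\sigma(x).$$
So $0$ is a smooth local minimum of every order $N>\rho$.

Let $E\supset U+E_0$ be finite-dimensional. Lemma 3.3 applies to the Taylor series of $f|_E$ on $K\cap E$ and gives an exponent $\rho_E$. By (4.5), $\rho_E\le N$ for every $N>\rho$, so $\rho_E\le\rho$. Thus $f(x)\ge c_E\|x\|^\rho$ for small $x\in K\cap E$. Passing from $x$ to $x'$ as above gives a weak local minimum of order $\rho$.

Finally, let $z_\nu$ minimize $\phi$ on $\Gamma\cap\{|z|=1/\nu\}$. The points $x_\nu=\gamma(z_\nu)\in K$ lie in one finite-dimensional subspace. For large $\nu$ they satisfy $0<\sigma(x_\nu)=f(x_\nu)\le C\|x_\nu\|^\rho$. ∎

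If the constraint gradients are independent, we can take $j=0$. Then $K$ is the feasible set, and (a) says that the first nonvanishing variation of the cost exists and is positive along every nonzero feasible formal curve. No uniformity over these curves is assumed.

By (2.1), the conclusion has another form. There is $k'$ such that, for each $R_0>0$, the origin is a strict local minimum in the $L_2$ norm among the feasible points with $\|x\|_{k'}\le R_0$.

We pass to nondifferentiable problems. In the terminology of [12], a function $\tilde f$ with $\tilde f(0)=0$ is *$f-(\beta,\delta)$ locally Lipschitz at $0$* if $|\tilde f(x)-f(x)|\le C\|x\|^\beta$ for $\|x\|\le\delta$. Let $\mathcal P_\beta$, $\beta>0$, be the class of problems of the form (2.2) whose data $\tilde f_i$ satisfy this condition with respect to the given $f_i$, for some $C$ and $\delta$. Put $\rho=+\infty$ if (a) fails.

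**Theorem 4.2** *Under the hypotheses of Theorem 4.1, the following are equivalent:*

(i) *$\beta>\rho$;*

(ii) *$0$ is a weak local minimum of every problem in $\mathcal P_\beta$;*

(iii) *there is $k$ such that $0$ is a strict local minimum, in the norm $\|\cdot\|_k$, of every problem in $\mathcal P_\beta$.*

**Proof.** If $\beta>\rho$, apply Theorem 4.1 with $\rho<N<\beta$. The violation function of a problem in $\mathcal P_\beta$ is at least $c\|x\|^N-C\|x\|^\beta$. This is positive for $x\ne0$ with $\|x\|_k$ small. So (i) implies (iii), and (iii) clearly implies (ii).

Let $\beta\le\rho$. Some finite-dimensional subspace contains nonzero points $x_\nu\to0$ with $\sigma(x_\nu)\le C\|x_\nu\|^\beta$. For finite $\rho$ this follows from Theorem 4.1; for $\rho=+\infty$, truncate a curve violating (a). Put
$$\tilde f_i=f_i-2C\|x\|^\beta\quad(i\in I),\qquad \tilde f_i=\operatorname{sign}(f_i)\max\{|f_i|-C\|x\|^\beta,0\}\quad(i\in J).$$
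In this problem the points $x_\nu$ are feasible and have negative cost. So (ii) fails. ∎

## 5 On the weak minimum in analytic control problems

Consider the system
$$\dot y=F(t,y,u),\qquad t\in[0,1],\quad y\in R^n,\quad u\in R^r,$$
with a reference process $(y_0,u_0)$. Take $l=0$, $x=(y(0)-y_0(0),\,u-u_0)$ and $f_i(x)=g_i(y(0),y(1))$, where $f_i(0)=0$.

For a multiplier $\lambda$, put $g=\sum\lambda_ig_i$ and $H=p\cdot F$, where $\dot p=-F_y^Tp$ and $p(1)=\partial g/\partial y(1)$. Parameters and integral functionals are included by adding states in the usual way.

**Theorem 5.1** *Let $F$ and the $g_i$ be real analytic near the reference process, let $u_0$ be analytic on $[0,1]$, and let the corank be one. If $\ker A$ is finite-dimensional, then the conclusions of Theorems 4.1 and 4.2 hold. The kernel is finite-dimensional in each of the following cases:*

(i) *$\det H_{uu}\ne0$ at one point of the reference process;*

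(ii) *$r=1$ and $A$ is not of finite rank.*

**Proof.** The functions $f_i$ are $C^\infty$ near $0$ in $X_0$. Their gradients are
$$\big(\partial g_i/\partial y(0)+p_i(0),\ F_u^Tp_i\big),$$
where $p_i$ is the adjoint function of $g_i$ along the process defined by $x$. When $x$ ranges over a finite-dimensional subspace of $X$, the state and the adjoint functions are jointly smooth in $(t,x)$. Hence $f_i\in\mathcal E$.

Along the reference process, $y_0$ and $p$ are analytic. So the Jacobi operator
$$P(\eta,\pi,v)=\begin{pmatrix}\dot\eta-F_y\eta-F_uv\\ \dot\pi+F_y^T\pi+H_{yy}\eta+H_{yu}v\\ F_u^T\pi+H_{uy}\eta+H_{uu}v\end{pmatrix}$$
is analytic.

For $h=(\zeta,v)\in X$, let $\iota h=(\eta,\pi,v)$ annihilate the first two rows, with $\eta(0)=\zeta$ and with $\pi(1)$ given by the linearized terminal condition for $p$. The map $\iota$ is a topological embedding onto a closed subspace. Differentiating the formula for the gradient shows that
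$$P\iota h=(0,0,(Ah)_2),$$
where $(Ah)_2$ is the function component of $Ah$. The component of $Ah$ in $R^n$ is a linear function of boundary values of $\eta$ and $\pi$.

Thus $\iota(\ker A)$ is cut out of $\ker P$ by finitely many linear conditions. If $\ker A$ is finite-dimensional, so is $\ker P$. By Lemma 3.2, $P$ is then semi-Fredholm. Hence so are $P\iota$ and $A$.

In case (i), $\det H_{uu}$ has finitely many zeros. Between them, $P(\eta,\pi,v)=0$ reduces to a regular linear system for $(\eta,\pi)$. So $\ker P$ is finite-dimensional.

In case (ii), suppose that $\ker P$ is infinite-dimensional. By Lemma 3.2, the square matrix $P$ is not invertible over $\mathcal D$. So its rows satisfy a nontrivial left relation with analytic operators as coefficients. The first $2n$ rows define a surjective operator and therefore satisfy no such relation. Hence the last row enters with a coefficient $L\ne0$, and $L(Ah)_2=0$ for all $h$. By Lemma 3.1, $A$ has finite rank, contrary to the assumption. ∎

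Case (ii) includes totally singular extremals, for which $H_{uu}\equiv0$. No restriction is placed on their order or on the zeros of the generalized Legendre coefficient.

A convex pointwise constraint can be added when its multiplier is positive almost everywhere.

**Corollary 5.1** *Let the analytic system contain further controls $v=(v_1,\dots,v_{r'})$, subject to $v_i(t)\ge0$ and equal to zero on the reference process. Suppose that the problem with $v=0$ satisfies the hypotheses of Theorem 5.1 and condition (a), with $\dim\ker A<\infty$ and $\lambda_0=1$. Suppose that each $\mu_i=H_{v_i}$ is nonnegative and not identically zero along the reference process. Then for every $N>\rho$ there are $k$ and $c>0$ such that*
$$\sigma(x,v)\ge c\,(\|x\|+\|v\|)^N$$
*whenever $v\ge0$ and $\|x\|_k+\|v\|_k$ is small.*

**Proof.** Take $j=0$ in Step 1, and replace $x$ by $x+\sum_{i\ne0}(f_i(x,v)-\ell_i(x))e_i$, leaving $v$ unchanged. The constraint functions become $\ell_i(x)$, and the cost satisfies
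$$f(x,v)\ge f(x,0)+\int\mu\cdot v\,dt-C(\|x\|+\|v\|)\|v\|.$$

Put $g=(\mu_iv_i)_i$. By Lemma 3.1 and the open mapping theorem, $\|v\|\le C\|g\|_p$ for some $p$. For $v\ge0$ we also have $|g|^2\le C\|g\|_p\int\mu\cdot v\,dt$. As in Lemma 3.4, (2.1) now gives
$$\int\mu\cdot v\,dt\ge c\|v\|^{1+\varepsilon}$$
for any $\varepsilon>0$, provided $\|v\|_k\le1$ with $k$ large.

Take $\varepsilon<1/N$. By (4.5) and Young's inequality, for small $x\in K$ and small $v\ge0$,
$$f(x,v)\ge c\|x\|^N+c\|v\|^{1+\varepsilon}-C\|x\|^{1+1/\varepsilon}.$$
The last term is absorbed by the first. Finish as in Step 6. ∎

## 6 On the sharpness of the hypotheses

Unless stated otherwise, $\Omega=[0,1]$ and $l=0$. When $\dot y$ occurs, it is the control variable. Put $\delta_\varepsilon=e^{-1/\sqrt\varepsilon}$.

**Example 6.1** (the loss in the order). For $z\in R$ let
$$f_0(z,x)=\int_0^1(tx-z^2)^2dt-z^5.$$
Here $A(z,x)=(0,2t^2x)$ is semi-Fredholm. The form $\int(tx-b)^2dt$ is positive definite in $(b,x)$ on smooth functions. So Theorem 4.1 applies with $\rho=4$.

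Let $0\le\chi\le1$ be smooth, zero near $0$ and equal to $1$ on $[1,\infty)$. For $x=z^2\chi(t/\tau)/t$ and $0<\tau\le1$ we have
$$f_0\le z^4\tau-z^5,\qquad\|x\|_k\le C_kz^2\tau^{-k-1}.$$
Thus $\inf_xf_0(z,x)=-z^5$. Taking $z>0$ and $\tau=z/2$ shows that there is no local minimum in $C^0$. Taking $\tau=z^{1/(k+1)}$ shows that the order $4$ is attained in no $C^k$.

**Example 6.2** (the number $k$ is unbounded). Let
$$f_0=\int_0^1\big((t\dot y-\mu y)^2-y^4\big)dt,$$
with free ends and noninteger $\mu>1$. The quadratic part is positive on nonzero smooth functions, so Theorem 5.1(i) applies with $\rho=2$. But $f_0<0$ at all nonzero multiples of $t^\mu$. By density, there is no local minimum in $\|\cdot\|_k$ when $k+1<\mu$.

**Example 6.3** (closed range). The functional $\int_0^1(e^{-1/t}x^2-x^4)dt$ has a weak local minimum of order $2$, and $A$ is injective. It is negative at $\delta_\varepsilon\chi(t/\varepsilon)$ for small $\varepsilon$, where $0\ne\chi\in C_c^\infty(0,1)$. These functions tend to $0$ in $C^\infty$.

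With two independent variables, even constant coefficients do not suffice. On the torus, with $l=1$ and $\alpha$ irrational, let
$$f_0=\int(\partial_1x+\alpha\partial_2x)^2+\Big(\int x\Big)^2-\int x^4.$$
If $\alpha$ is not a Liouville number, $A$ is invertible in $C^\infty$ and Theorem 4.1 applies. If it is, choose integers $p_\nu$ and $q_\nu\ge2$ with $|p_\nu+\alpha q_\nu|\le q_\nu^{-\nu}$. The functions $q_\nu^{-\nu/2}\cos(p_\nu t_1+q_\nu t_2)$ tend to $0$ in $C^\infty$ and have negative cost for large $\nu$.

**Example 6.4** (finite-dimensional kernel). Let $y(t)=-\int_t^1u$, so that $y(1)=0$. Put
$$D(y)=4|y|^2|\dot y|^2-y(0)^4=4\big(|y|^2|\dot y|^2-\langle y,\dot y\rangle^2\big).$$
Then $D(y)>0$ for $y\ne0$, because a solution of $\dot y=by$ with $y(1)=0$ vanishes. For $y_\varepsilon=e^{-t/\varepsilon}-e^{-1/\varepsilon}$,
$$D(y_\varepsilon)\le4|y_\varepsilon|^2\,|\dot y_\varepsilon+y_\varepsilon/\varepsilon|^2\le4\varepsilon^{-2}e^{-2/\varepsilon}. \tag{6.1}$$
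The functional $D(y)-y(0)^6$ has $A=0$ and a weak local minimum of order $4$. It is negative at $\delta_\varepsilon y_\varepsilon$ for small $\varepsilon$, and these functions tend to $0$ in $C^\infty$.

**Example 6.5** (corank one). With $y$ as in Example 6.4 and $a,b,\zeta\in R$, put
$$q_1=2|\dot y|^2-a^4,\quad q_2=2|y|^2-b^4,\quad F_1=2q_1-q_2,\quad F_2=2q_2-q_1.$$
Consider the problem
$$\zeta\to\min,\qquad F_i-a^6\le\zeta\ \ (i=1,2),\qquad y(0)=ab.$$
It has corank two and satisfies the Mangasarian–Fromovitz condition. For every nonzero multiplier, the second variation is a nontrivial combination of $|\dot y|^2$ and $|y|^2$. Its operator, followed by $d^2/dt^2$, is a nonzero operator with constant coefficients acting on $u$. So it is semi-Fredholm.

Suppose $F_1,F_2\le0$ and $y(0)=ab$. Then $q_1,q_2\le0$, so $D(y)\le0$. Hence $y=0$ and $ab=0$, and $F_1,F_2\le0$ then force $a=b=0$. Thus $\max\{F_1,F_2,(y(0)-ab)^2\}$ is positive off the origin. It is homogeneous of degree $4$ when $a,b$ have weight $1$ and $y$ has weight $2$. On each finite-dimensional subspace it is therefore at least $c(|y|^2+a^4+b^4)$. This gives a weak local minimum of order $4$.

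Now take
$$y=\delta_\varepsilon^2y_\varepsilon,\qquad a=(2|\dot y|^2)^{1/4},\qquad b=y(0)/a,\qquad \zeta=2q_2-a^6.$$
Then $q_1=0$ and $q_2=D(y)/a^4\ge0$, so these points are feasible. They tend to $0$ in $X$. For small $\varepsilon$ we have $a\ge\delta_\varepsilon$, so $\zeta<0$ by (6.1). There is no local minimum in any $C^k$.

**Example 6.6** (finite order). Let
$$f_0=\int_0^1\big((a\dot y+y)^2-y^4\big)dt,$$
with a parameter $a\in R$ and free ends. The hypotheses of Theorem 5.1(ii) hold. On a finite-dimensional subspace, $|a\dot y+y|\ge\frac12|y|$ for small $a$. So $0$ is a weak local minimum. It has no finite order, since $f_0=0$ when $y=0$. The points $a=\varepsilon$, $y=\delta_\varepsilon e^{-t/\varepsilon}$ tend to $0$ in $X$ and have negative cost. Thus a weak local minimum without finite order need not be a local minimum in any $C^k$.
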